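# The quadratic cost of confidence intervals in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

### Abstract

Debiasing gives a confidence interval of length $O(n^{-1/2})$ for each coefficient of a sparse regression with $n$ observations and $p\gg n$ regressors. It solves one auxiliary problem per coefficient, so its cost is quadratic in $p$. We prove that this cost is unavoidable if the strong exponential time hypothesis holds. Under the conditions that make debiasing valid, no procedure with running time $n^{O(1)}p^{2-\delta}$, for any $\delta>0$, gives valid intervals of length $o(\sqrt{\log p/n})$ for all coefficients. The form of the procedure is unrestricted, and the hard designs are Gaussian factor models. We also locate the sparsity level $s$ at which the barrier arises. If $s\log p\le n^a$ with $a<1/2$, subquadratic time suffices for every design that has an approximate inverse, and the best exponent of $p$ tends to two as $a$ approaches $1/2$.

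**Keywords:** high-dimensional regression, confidence intervals, approximate inverse, fine-grained complexity

**JEL codes:** C12, C13, C55, C63

## 1 Introduction

A researcher with many more regressors than observations often does not know beforehand which coefficients matter, and wants a confidence interval for each. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) showed how to obtain such intervals under sparsity. Their methods correct an initial estimator with an approximate inverse of the regressor matrix. Each of the $p$ rows of this inverse solves its own optimization problem, and each problem involves all $p$ regressors.

This paper asks whether that work can be shared among the coefficients. Boot and Nibbering (2017) propose to replace the $p$ problems by one diagonally scaled pseudoinverse, possibly regularized by ridge or by random least squares. The cost is then linear in $p$. Banerjee et al. (2025) obtain a closed form for uncorrelated regressors. Correlation is the obstacle: Section 2.2 shows that a single correlated pair already breaks the accuracy of the pseudoinverse. This leaves open whether a better shortcut exists.

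Existing lower bounds do not answer the question. Cai and Guo (2017) bound the length of intervals regardless of computation. Zhang et al. (2014) and Xie and Huang (2026) study barriers to polynomial time, whereas our problem is solvable in polynomial time. Quadratic lower bounds are known for finding large inner products (Ahle et al., 2016; Abboud et al., 2017; Rubinstein, 2018). However, a statistical procedure need not report any inner product, and it only has to work on well-behaved designs with noisy responses.

We obtain three results. First, under the strong exponential time hypothesis, intervals for all coefficients require time $p^{2-o(1)}$. This holds for every procedure, linear or not, and even if the intervals may be longer than the debiased ones by an unbounded factor. As far as the exponent of $p$ is concerned, treating the coefficients one at a time is optimal. To our knowledge this is the first quadratic lower bound for the problem.

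Second, the conclusion persists for independent Gaussian rows whose covariance matrix has eigenvalues bounded away from zero. There, no subquadratic procedure stays within a constant factor of the length attained by Javanmard and Montanari (2014).

Third, the barrier sits at the usual sparsity boundary $s\log p=o(\sqrt n)$. Any polynomial slack in this condition permits subquadratic time, with no loss in variance and no bound on the condition number.

The lower bound uses the communication protocol of Rubinstein (2018), which builds on Aaronson and Wigderson (2009) and Abboud et al. (2017). From Karthik and Manurangsi (2020) we take the idea of using a code and one of its cosets to keep vectors on the same side of an instance apart. Our code consists of linearized polynomials, whose many roots were exploited by Ben-Sasson et al. (2010). The new steps are to turn a hidden pair into confounding that preserves all regularity conditions, and to locate that confounding from the way an arbitrary procedure reacts to pure noise.

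Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. The appendices contain the cited tools and all proofs.

## 2 Methods

### 2.1 General framework

The model is

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \|\beta\|_0\le s, \tag{1}$$

where $X$ has columns $x_1,\dots,x_p\in\mathbb R^n$ and $n\le p$. Given an initial estimator $\hat\beta^{\rm init}$ and a $p\times n$ matrix $M$ with rows $m_j'$, the debiased estimator is

$$\hat\beta=\hat\beta^{\rm init}+n^{-1}M(y-X\hat\beta^{\rm init}).$$

Its error decomposes as

$$\sqrt n(\hat\beta-\beta)=n^{-1/2}M\varepsilon+\Delta,\qquad \Delta=\sqrt n\,(n^{-1}MX-I)(\beta-\hat\beta^{\rm init}). \tag{2}$$

When $\Delta$ is negligible and $\hat\sigma$ is consistent, the intervals

$$\hat\beta_j\pm z_{\alpha/2}\,\hat\sigma\|m_j\|_2/n \tag{3}$$

have asymptotic coverage $1-\alpha$.

### 2.2 Approximate inverses and their cost

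In the parametrization of Banerjee et al. (2025), the method of Javanmard and Montanari (2014) solves

$$\Omega_j=\min\{\|m\|_2^2/n:\ \|n^{-1}X'm-e_j\|_\infty\le\mu\},\qquad \mu=c_\mu\sqrt{\log p/n}, \tag{4}$$

for $j=1,\dots,p$. Together these programs have $p^2$ constraints.

The scaled pseudoinverse avoids them by setting $m_j=n(XX')^{-1}x_j/\{x_j'(XX')^{-1}x_j\}$. Theorem 2 of Boot and Nibbering (2017) states that it attains the accuracy in (4) whenever the covariance matrix $\Sigma$ has a bounded condition number. That statement needs further restrictions. Take independent $N(0,\Sigma)$ rows with $\Sigma=I$ except for $\Sigma_{12}=\Sigma_{21}=1/2$, and let $p=n^2$. Then $XX'/p-I_n$ tends to zero in operator norm, so in probability

$$\frac{m_1'x_2}{n}=\frac{x_1'(XX')^{-1}x_2}{x_1'(XX')^{-1}x_1}\longrightarrow\frac12 .$$

### 2.3 Procedures and running time

A *procedure* is any randomized algorithm that maps $(X,y,s)$ to a vector $\hat\beta\in\mathbb R^p$. In the lower bounds it may also know $\sigma$. It has *radius* $L$ on a class of models if, for all sufficiently large $n$ and every model in the class,

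$$P\big(|\hat\beta_j-\beta_j|\le L\sigma/\sqrt n\big)\ge 2/3\qquad\text{for each } j. \tag{5}$$

This is weaker than supplying confidence intervals. If each interval covers with probability $0.9$ and has length at most $2L\sigma/\sqrt n$ with probability $0.8$, then the midpoints have radius $L$. Neither normality nor simultaneous coverage is required.

We count arithmetic operations, comparisons, elementary functions and random draws at unit cost, and read Hypothesis 1 below in the same model. For finite-precision procedures the ordinary version of the hypothesis suffices, as explained in Appendix B.6.

## 3 Theoretical results

Section 3.1 lists the assumptions and Section 3.2 states the lower bounds. Section 3.3 gives the steps that lead to them. Section 3.4 provides the matching upper bound.

### 3.1 Assumptions

Fix constants $c_\mu\ge7$ and $c_v\ge3$. The first assumption says that an accurate approximate inverse with bounded variance exists.

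**Assumption 1** *For every $j$, $\|x_j\|_2^2\le2n$, and (4) is feasible with $\Omega_j\le c_v$.*

For Gaussian rows with unit variances and $\lambda_{\min}(\Sigma)$ bounded below, $M=\Sigma^{-1}X'$ verifies this with high probability for suitable constants.

**Assumption 2** *For a fixed $a<1/2$, the sparsity satisfies $s\log p\le n^a$.*

This is stronger than the usual condition $s\log p=o(\sqrt n)$, so lower bounds under Assumption 2 also hold under the usual condition.

**Assumption 3** *If $|S|\le s$ and $\|h_{S^c}\|_1\le3\|h_S\|_1$, then $\|h_S\|_1\le2\sqrt{|S|/n}\,\|Xh\|_2$.*

This is the compatibility condition for the lasso. Under Assumptions 1–3, the lasso combined with (4) gives valid intervals (3).

The computational premise concerns the orthogonal vectors problem: given $u_1,\dots,u_N$ and $v_1,\dots,v_N$ in $\{0,1\}^D$, decide whether $u_i'v_r=0$ for some $(i,r)$.

**Hypothesis 1** *For every $\delta>0$ there is a $c_0$ such that no randomized algorithm solves the orthogonal vectors problem with $D=\lceil c_0\log N\rceil$ in time $O(N^{2-\delta})$ with error probability at most $1/3$.*

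Williams (2005) showed that this follows from the strong exponential time hypothesis, here taken for randomized algorithms.

### 3.2 The quadratic lower bound

**Theorem 1** *Suppose Hypothesis 1 holds. For all $\delta>0$ and $K\ge0$ there are $a<1/2$ and $\eta>0$ such that no procedure with running time $O(n^Kp^{2-\delta})$ has radius $\eta\sqrt{\log p}$ on the models (1) that satisfy Assumptions 1–3.*

The debiased lasso has bounded radius on this class. Theorem 1 therefore excludes subquadratic replacements for (4), as well as subquadratic methods that use no approximate inverse at all.

The next result allows the probability in (5) to average over a Gaussian design.

**Theorem 2** *Suppose Hypothesis 1 holds, and take $\delta$, $K$ and $a$ as in Theorem 1. Fix any $L\ge1$. Consider the models (1) that satisfy Assumption 2 and in which $X$ has independent $N(0,\Sigma)$ rows, independent of $\varepsilon$, where*

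$$\Sigma_{jj}=1,\qquad\lambda_{\min}(\Sigma)\ge(30L)^{-2},$$

*and Assumptions 1 and 3 hold with $c_\mu=7$, $c_v=3$ with probability at least $1-p^{-1/2}$. No procedure with running time $O(n^Kp^{2-\delta})$ has radius $L$ on this class.*

On these designs (4) gives standard errors of at most $\sigma\sqrt{3/n}$, whatever the value of $L$.

The proofs are unconditional reductions: a faster procedure would yield a faster algorithm for orthogonal vectors. In the hard designs $p$ is a large fixed power of $n$ and, as usual in factor models, $\lambda_{\max}(\Sigma)$ diverges. The theorems make no claim for $p$ proportional to $n$ or for a bounded condition number.

### 3.3 Construction of the hard designs

Each $u_i$ becomes a *target* regressor made of two components, either of which can serve as an instrument for its coefficient. Each $v_r$ becomes a group of *control* regressors. If $u_i'v_r=0$, the controls of $v_r$ can imitate one component of target $i$, so a valid procedure must rely on the other. We let a binary digit of $r$ decide which component is affected. The behavior of the procedure then reveals that digit.

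Fix $c_0$ and $\gamma\in(0,1/2)$. Let $b$ be the constant in Fact 1 of Appendix A, and fix an integer $k>20/\gamma$. Let $H$ be the smallest power of two for which $Q=H^{b+2}$ satisfies $Q^{k^3}\ge N^5$. Define

$$
\begin{aligned}
&G=Q^{k^2}-1,\qquad \Lambda=Q^k-1,\qquad \rho^2=\frac{\Lambda}{QG^2},\qquad R=Q^{4k^2},\qquad d=2QG(G+1),\\
&p=N(R+1),\qquad n=\lfloor H/(48\rho^2)\rfloor,\qquad s=\lceil H^{1/4}/\rho\rceil .
\end{aligned}
$$

Limits are taken as $N\to\infty$. The number $H$ grows like a fixed power of $N$, so it dominates every power of $\log p$. We have $Q^{-2k^2}\le\rho^2\le H^{-2}$, $R=O(N^{20/k})$ and $s=O(H^{-1/4}\sqrt n)$. Hence, for large $N$,

$$\max(n,2d)\le Q^{3k^2}\le R+1\le N^\gamma,\qquad s\log p\le H^{-1/5}\sqrt n\le n^a, \tag{6}$$

where $a=\tfrac12-\{15k^2(b+2)\}^{-1}$.

#### 3.3.1 From orthogonality to inclusion

A *set system* consists of subsets $U_1,\dots,U_N$ of size $H^2$ and $V_1,\dots,V_N$ of size $Q$ of a ground set with $2Q$ points. It *isolates* $(i^*,r^*)$ if $U_{i^*}\subset V_{r^*}$ and $|U_i\cap V_r|\le2H$ for every other pair.

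**Lemma 1** *From an orthogonal vectors instance one can draw $O(N^\gamma\log^2N)$ set systems, each in time $NQ(\log N)^{O(1)}$, with the following property. If an orthogonal pair exists, then with probability at least $1/40$ some system isolates an orthogonal pair.*

#### 3.3.2 From inclusion to confounding

The next lemma is the core of the construction. It makes almost all inner products as small as sampling noise, while placing the isolated target close to the span of its controls.

**Lemma 2** *From a set system one can draw unit vectors $\phi_i,\psi_{rl}\in\mathbb R^d$, for $i,r\le N$ and $l\le R$, in time $pd(\log N)^{O(1)}$. If the system isolates $(i^*,r^*)$, the following hold with probability $1-o(1)$.*

*(a) For all $l$, $|\phi_{i^*}'\psi_{r^*l}|\le\rho\sqrt{6\log p}$. Every other inner product between two of the $p$ vectors is at most $\frac12\sqrt{\log p/n}$ in absolute value.*

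*(b) Some $w\in\mathbb R^R$ satisfies*

$$\Big\|\phi_{i^*}-\sum_lw_l\psi_{r^*l}\Big\|_2\le H^{-1/4},\qquad\|w\|_2\le H^{-1/4},\qquad\|w\|_1\le H^{1/8}/\rho .$$

#### 3.3.3 The factor model

Fix a position in the binary expansion, and let $\iota(r)\in\{0,1\}$ be the digit of $r$ there. For $z\in\mathbb R^d$ write $z^{(0)}=(z,0)$ and $z^{(1)}=(0,z)$ in $\mathbb R^{2d}$. The $2d\times p$ loading matrix $F$ has unit columns

$$F_i=\big(\phi_i^{(0)}+\phi_i^{(1)}\big)/\sqrt2,\qquad F_{rl}=\psi_{rl}^{(\iota(r))}.$$

For $1\le L\le\sqrt{\log p}$, put $\kappa=(30L)^{-2}$ and

$$X=\sqrt{1-\kappa}\,ZF+\sqrt\kappa\,W, \tag{7}$$

where $Z$ and $W$ are $n\times2d$ and $n\times p$ matrices of independent standard normal variables. The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma=(1-\kappa)F'F+\kappa I$. Thus $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge\kappa$.

**Lemma 3** *Fix loadings that satisfy Lemma 2(a). For large $N$, with probability at least $1-12/p$, the design (7) satisfies Assumptions 1 and 3 with $c_\mu=7$ and $c_v=3$, and any two distinct controls satisfy $|x_j'x_{j'}|/n\le5\sqrt{\log p/n}$.*

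#### 3.3.4 Reading the digit

The vector $w$ in Lemma 2 is not sparse, so (5) does not apply to it directly. A random sparse vector has the same effect on the data.

**Lemma 4** *Let $z_1,\dots,z_R\in\mathbb R^n$ satisfy $\|z_l\|_2^2\le2$ and $|z_l'z_{l'}|\le\mu_0$ for $l\ne l'$. Suppose $\|w\|_2$, $\|w\|_1/s$ and $s\mu_0$ tend to zero. Independently for each $l$, let $\tilde w_l$ equal $\operatorname{sign}(w_l)$ with probability $|w_l|$ and zero otherwise. Then $P(\|\tilde w\|_0<s)\to1$. Moreover, for an independent $\varepsilon\sim N(0,I_n)$, the total variation distance between the laws of $\sum_l\tilde w_lz_l+\varepsilon$ and $\sum_lw_lz_l+\varepsilon$ tends to zero, uniformly over such $z_l$.*

Set $t=3L$ and $\sigma=1$. For each target define

$$\nu_i=t\sqrt{\frac{1-\kappa}{2n}}\,Z\phi_i^{(0)},\qquad q_i=P\Big(\hat\beta_i(X,\nu_i+\varepsilon)>\frac{t}{2\sqrt n}\Big). \tag{8}$$

Thus $q_i$ is the probability that the procedure attributes a shift along the first component to target $i$.

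**Lemma 5** *Fix loadings that satisfy Lemma 2(a) and (b). Suppose that under the design (7), the probability in (5) is at least $2/3-o(1)$, uniformly over $s$-sparse $\beta$. Then for large $N$, $q_{i^*}\le0.4$ if $\iota(r^*)=0$, and $q_{i^*}\ge0.6$ if $\iota(r^*)=1$.*

Simulating each $q_i$ separately would require $N$ runs of the procedure. Appendix B.6 instead estimates all of them from the same few runs on pure noise, by reweighting with likelihood ratios.

### 3.4 Speed increase under stronger sparsity

**Theorem 3** *Under Assumptions 1 and 2, a procedure with running time*

$$O\big(n^3p^{\,2-(1/2-a)/5}\big)$$

*computes $\hat\beta$, $\hat\sigma$ and a matrix $M$ independent of $\varepsilon$, such that (2) holds with $\|\Delta\|_\infty=o_P(\sigma)$ and $\hat\sigma/\sigma\to1$ in probability. With probability tending to one, $1/4\le\|m_j\|_2^2/n\le\Omega_j$ for all $j$. These statements hold uniformly as $n\to\infty$. If Assumption 2 is weakened to $s\log p=o(\sqrt n)$, they hold with running time $O(n^2p^2)$.*

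The intervals (3) are then valid, with variances no larger than those from (4). The last statement shows that the exponent two in Theorem 1 is attained.

Let $\theta(a)$ be the infimum of those $\theta$ for which some procedure with running time $O(n^3p^\theta)$ has bounded radius under Assumptions 1–3. Since $\theta$ is nondecreasing, Theorems 1 and 3 give the following.

**Corollary 1** *For every $a<1/2$, $\theta(a)<2$. Under Hypothesis 1, $\theta(a)\to2$ as $a\uparrow1/2$.*

## 4 Conclusion

Under the strong exponential time hypothesis, there is no subquadratic way to obtain root-$n$ confidence intervals for all coefficients across the conditions under which debiasing works. The cost comes from determining, for each regressor, which part of its variation a sparse combination of the others can imitate. A valid procedure must answer this question at least implicitly, and the answer can encode an orthogonal vectors problem. Subquadratic methods, including those based on a single regularized pseudoinverse, therefore need additional assumptions on the design or on the sparsity.

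## A Auxiliary results

**Fact 1 (Rubinstein, 2018)** *Fix $c_0,\gamma>0$ and let $D=\lceil c_0\log N\rceil$. There is a constant integer $b$ such that, for large $N$, a protocol of the following form exists and is computable in time polynomial in $D$. A sender holds $u\in\{0,1\}^D$. A receiver holds $v\in\{0,1\}^D$ and a witness of at most $\gamma\log_2N$ bits. After $O(\log D)$ shared coin tosses, the sender transmits $b$ bits and the receiver accepts or rejects. If $u'v=0$, some witness leads to acceptance with probability one. Otherwise every witness leads to acceptance with probability at most $1/2$.*

This is Rubinstein's protocol for set disjointness, which uses $O(D\log T/T)$ witness bits and $O(T\log T)$ message bits, with $T$ a large constant. By adding one bit, we reserve a message that is always rejected.

**Fact 2 (Lidl and Niederreiter, 1997, Section 3.4)** *Let $\mathbb E$ be a finite extension of $\mathbb F_Q$. The roots in $\mathbb E$ of a polynomial $\sum_jc_jx^{Q^j}$ with $c_j\in\mathbb E$ form an $\mathbb F_Q$-subspace. Conversely, for every $k$-dimensional $\mathbb F_Q$-subspace $\mathcal W\subset\mathbb E$, the polynomial $\prod_{z\in\mathcal W}(x-z)$ has the form $x^{Q^k}+\sum_{j<k}c_jx^{Q^j}$.*

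**Fact 3** *Let $(A_i,B_i)$, $i\le n$, be independent copies of a centered Gaussian pair with standard deviations $\sigma_A,\sigma_B$, and let $n\ge144\log p$. With probability at least $1-4p^{-3}$,*

$$\Big|n^{-1}\sum_iA_iB_i-E[A_1B_1]\Big|\le4\sigma_A\sigma_B\sqrt{\log p/n}.$$

To see this, standardize and write $4AB=(A+B)^2-(A-B)^2$. Then apply the bound $P(|\chi_n^2-n|>2\sqrt{nx}+2x)\le2e^{-x}$ of Laurent and Massart (2000) with $x=3\log p$.

**Fact 4 (Le Gall, 2012)** *If $\ell'\le\ell^{0.3}$, an $\ell\times\ell'$ matrix and an $\ell'\times\ell$ matrix can be multiplied in $O(\ell^{2+\epsilon})$ operations, for any fixed $\epsilon>0$.*

## B Proofs

### B.1 Proof of Lemma 1

**Isolation.** We first make the solution unique, in the manner of Valiant and Vazirani (1986). For each $\ell=0,\dots,\lceil\log_2N\rceil$, independently draw a subset of the $u_i$ and a subset of the $v_r$, retaining each vector with probability $2^{-\ell}$.

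Given $m\ge1$ specified vectors, the level with $1/(2m)<2^{-\ell}\le1/m$ retains exactly one of them with probability at least $1/(2e)>1/6$. Apply this to the $u_i$ that have an orthogonal partner, and then to the partners of the survivor. With probability at least $1/36$, some pair of levels retains exactly one orthogonal pair $(i^*,r^*)$.

**The sets.** We form one system for every pair of levels and every witness in Fact 1. A discarded $u_i$ always sends the reserved message, and a discarded $v_r$ always rejects.

Draw $H^2$ independent *tests*, each consisting of the coins for $\log_2H$ independent runs of the protocol. A test admits $H^b$ message strings, so there are $Q$ pairs of a test and a string. Let $U_i$ contain each test paired with the string that $u_i$ sends. Let $V_r$ contain the pairs on which $v_r$ accepts in all runs, padded to size $Q$ from a pool of $Q$ dummy points.

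Take the successful levels and a witness that is always accepted for $(i^*,r^*)$. Then $U_{i^*}\subset V_{r^*}$. For every other pair, $|U_i\cap V_r|$ is binomial with $H^2$ trials and success probability at most $1/H$. By the Chernoff bound it exceeds $2H$ with probability at most $e^{-H/3}$. Since $N^2e^{-H/3}\to0$, the lemma follows. ∎

### B.2 Proof of Lemma 2

**Labels.** Let $\mathbb E$ be the field with $Q^{k^2}=G+1$ elements, and put

$$\mathcal L=\Big\{\sum_{j=0}^{k-1}c_jx^{Q^j}:c_j\in\mathbb E\Big\},\qquad|\mathcal L|=Q^{k^3}\ge N^5 .$$

Draw independent labels $f_i$ uniformly from $\mathcal L$ and $g_{rl}$ uniformly from $x^{Q^k}+\mathcal L$. Since $p\le N^2$, all labels are distinct with probability at least $1-1/N$.

Write $\Gamma(f)=\{(x,f(x)):x\in\mathbb E,\ x\ne0\}$. Two distinct labels of the same kind differ by a nonzero polynomial of degree at most $Q^{k-1}$ that vanishes at zero. Their graphs therefore share at most $Q^{k-1}-1\le\Lambda/Q$ points. Similarly, graphs of labels of different kinds share at most $\Lambda$ points.

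Define

$$S_i=U_i\times\Gamma(f_i),\qquad T_{rl}=V_r\times\Gamma(g_{rl}).$$

These sets have sizes $H^2G$ and $QG$, and lie in a common set of $d$ points. Let $\phi_i$ and $\psi_{rl}$ carry independent random signs on $S_i$ and $T_{rl}$, vanish elsewhere, and be scaled to unit length.

**Part (a).** For two supports put $\operatorname{ov}(S,T)=|S\cap T|/(|S||T|)$. When the labels are distinct, two different targets or two different controls satisfy

$$\operatorname{ov}(S_i,S_{i'})\le\frac{H^2\Lambda/Q}{(H^2G)^2}=\frac{\rho^2}{H^2},\qquad \operatorname{ov}(T_{rl},T_{r'l'})\le\frac{Q\Lambda/Q}{(QG)^2}=\frac{\rho^2}{Q}.$$

A target and a control satisfy

$$\operatorname{ov}(S_i,T_{rl})\le\frac{|U_i\cap V_r|\,\Lambda}{H^2QG^2}=\frac{|U_i\cap V_r|}{H^2}\,\rho^2 .$$

Thus all overlaps are at most $2\rho^2/H$, except those with $(i,r)=(i^*,r^*)$, which are at most $\rho^2$.

Given the supports, an inner product is a sum of $|S\cap T|$ independent signs divided by $\sqrt{|S||T|}$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{6\operatorname{ov}(S,T)\log p}$ with probability at most $2p^{-3}$. A union bound and the inequality $12\rho^2/H\le1/(4n)$ prove (a).

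**Part (b).** Condition on $f=f_{i^*}$ and $\phi=\phi_{i^*}$ only. The controls $\psi_l=\psi_{r^*l}$ are then independent and identically distributed. Call $l$ *good* if $g_{r^*l}-f$ has $Q^k$ distinct roots in $\mathbb E$.

The difference $g_{r^*l}-f$ is uniform on $x^{Q^k}+\mathcal L$. By Fact 2, its good values correspond bijectively to the $k$-dimensional subspaces of $\mathbb E$. There are at least $Q^{k(k^2-k)}$ such subspaces, so $l$ is good with probability $\pi\ge Q^{-k^2}$.

Given that $l$ is good, the root space is uniform among these subspaces. It therefore contains any fixed $x\ne0$ with probability $\Lambda/G$. Because $U_{i^*}\subset V_{r^*}$, each point of $S_{i^*}$ lies in $T_{r^*l}$ with this same probability. Averaging $\psi_l\psi_l'$ over the signs gives the diagonal matrix with entry $1/(QG)$ on $T_{r^*l}$ and zero elsewhere. Consequently,

$$E[\psi_l\psi_l'\phi\mid l\text{ good}]=\frac{\Lambda}{QG^2}\,\phi=\rho^2\phi,\qquad E[(\psi_l'\phi)^2\mid l\text{ good}]=\rho^2 .$$

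Set $w_l=1\{l\text{ good}\}\,\psi_l'\phi/(R\pi\rho^2)$. The vectors $w_l\psi_l$ are independent and their sum has mean $\phi$. Hence

$$E\Big\|\sum_lw_l\psi_l-\phi\Big\|_2^2\le E\|w\|_2^2=\frac1{R\pi\rho^2}\le Q^{-k^2}\le\frac1H .$$

The Cauchy–Schwarz inequality gives $E\|w\|_1\le1/\rho$. Three applications of Markov's inequality prove (b). ∎

### B.3 Proof of Lemma 3

**Approximate inverse.** Let $\iota^*=\iota(r^*)$ and $\tau=\frac12\sqrt{\log p/n}$. Define

$$h_i=\sqrt2\,\phi_i^{(1-\iota^*)},\qquad h_{rl}=F_{rl}\quad(r\ne r^*),\qquad h_{r^*l}=F_{r^*l}-(F_{r^*l}'F_{i^*})\,h_{i^*}.$$

Each $h_i$ satisfies $h_i'F_i=1$ and is orthogonal to every $F_{r^*l}$. By Lemma 2(a), its other inner products with columns of $F$ are at most $\sqrt2\tau$ in absolute value. The correction in $h_{r^*l}$ removes the inner product with $F_{i^*}$, and its coefficient is at most $1/\sqrt2$ in absolute value. It follows that for all columns $j$ and $j'$,

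$$\|h_j\|_2^2\le2,\qquad|h_j'F_{j'}-1\{j=j'\}|\le2\tau .$$

Put $m_j=Zh_j/\sqrt{1-\kappa}$. Its entries have standard deviation at most $3/2$, and $E[m_j'x_{j'}]/n=h_j'F_{j'}$. Apply Fact 3 to all pairs $(m_j,x_{j'})$, $(x_j,x_{j'})$ and $(m_j,m_j)$. With probability at least $1-12/p$,

$$\|n^{-1}MX-I\|_{\max}\le7\sqrt{\log p/n},\qquad\|m_j\|_2^2\le3n,\qquad\|x_j\|_2^2\le2n .$$

This is Assumption 1.

**Compatibility.** On the same event, $X'X/n=I+E_1+E_2$, where $\|E_1\|_{\max}\le5\sqrt{\log p/n}$. The matrix $E_2$ is supported on row and column $i^*$, and $\|E_2\|_{\max}\le\rho\sqrt{6\log p}$. This proves the claim about the controls.

A vector $h$ as in Assumption 3 has $\|h\|_1\le4\sqrt s\|h\|_2$. Therefore

$$\frac{\|Xh\|_2^2}{n}\ge\Big(1-80s\sqrt{\log p/n}-8\rho\sqrt{6s\log p}\Big)\|h\|_2^2 .$$

The second term in parentheses vanishes by (6). The third vanishes because $\rho^2s\le2\rho H^{1/4}\le2H^{-3/4}$. Since $\|h_S\|_1\le\sqrt{|S|}\|h\|_2$, Assumption 3 follows. ∎

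### B.4 Proof of Lemma 4

We use a truncated form of the second moment method for sparse mixtures; see Baraud (2002) for the method.

Let $\xi=\tilde w-w$. Its coordinates are independent and centered, with $|\xi_l|\le1$ and $E\xi_l^2\le|w_l|$. Let $\Xi$ be the Gram matrix of the $z_l$, and put $\zeta=\Xi\xi$ and $\Psi=\sum_l|w_l|\zeta_l^2$. Then $E\zeta_l^2\le4|w_l|+\mu_0^2\|w\|_1$, so

$$E\Psi\le\epsilon^2:=4\|w\|_2^2+\mu_0^2\|w\|_1^2\longrightarrow0 .$$

By Markov's inequality, the event $\mathcal E=\{\|\tilde w\|_0<s,\ \Psi\le\epsilon\}$ has probability at least $1-\|w\|_1/s-\epsilon$. On $\mathcal E$ we eventually have $\|\xi\|_1\le2s$, and hence $\|\zeta\|_\infty\le2+2s\mu_0\le3$.

Let $\bar\xi$ be an independent copy of $\xi$. Since $e^x\le1+x+2x^2$ for $|x|\le3$, every $\xi$ in $\mathcal E$ satisfies

$$E_{\bar\xi}\exp(\bar\xi'\zeta)\le\prod_l(1+2|w_l|\zeta_l^2)\le e^{2\epsilon}.$$

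Let $P_{\mathcal E}$ be the law of $\sum_l\xi_lz_l+\varepsilon$ given $\mathcal E$. Integrating the product of two Gaussian likelihood ratios gives

$$1+\chi^2\big(P_{\mathcal E},N(0,I_n)\big)=\frac{E[1_{\mathcal E}(\xi)1_{\mathcal E}(\bar\xi)\exp(\bar\xi'\Xi\xi)]}{P(\mathcal E)^2}\le\frac{e^{2\epsilon}}{P(\mathcal E)^2}\longrightarrow1 .$$

Thus $P_{\mathcal E}$ approaches $N(0,I_n)$ in total variation. Removing the conditioning costs at most $P(\mathcal E^c)$, and translating by $\sum_lw_lz_l$ completes the proof. ∎

### B.5 Proof of Lemma 5

Take $w$ from Lemma 2(b). Regard $w^\circ=tw/\sqrt2$ as a vector in $\mathbb R^p$ supported on the controls of $r^*$. Since $t\le3\sqrt{\log p}$, we have $\|w^\circ\|_2\to0$ and $\|w^\circ\|_1/s\to0$.

Let $\tilde w$ be the randomization of $w^\circ$ from Lemma 4, drawn independently of $(Z,W,\varepsilon)$. By Lemma 3 and (6), Lemma 4 applies to $z_l=x_{r^*l}/\sqrt n$, except for a set of $(Z,W)$ of probability $o(1)$.

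For $\iota=0,1$ write $\nu^{(\iota)}=t\sqrt{(1-\kappa)/(2n)}\,Z\phi_{i^*}^{(\iota)}$, so that $\nu_{i^*}=\nu^{(0)}$. From (7) and Lemma 2(b),

$$E\|n^{-1/2}Xw^\circ-\nu^{(\iota^*)}\|_2^2\le t^2H^{-1/2}\to0,\qquad \frac{t\,x_{i^*}}{\sqrt n}=\nu^{(0)}+\nu^{(1)}+t\sqrt{\frac\kappa n}\,We_{i^*}. \tag{9}$$

We also use that $N(z,I)$ and $N(\bar z,I)$ are within total variation distance $\|z-\bar z\|_2/2$. All comparisons below are made given $(Z,W)$ and then averaged.

**Case $\iota^*=0$.** Let $\beta=\tilde w/\sqrt n$. By (9) and Lemma 4, the laws of $(X,\nu_{i^*}+\varepsilon)$ and $(X,X\beta+\varepsilon)$ are within $o(1)$. The vector $\beta$ is independent of $(X,\varepsilon)$, is $s$-sparse with probability $1-o(1)$, and has $\beta_{i^*}=0$. Since $t/2>L$, we obtain $q_{i^*}\le1/3+o(1)$.

**Case $\iota^*=1$.** Let $\beta=(te_{i^*}-\tilde w)/\sqrt n$. By (9),

$$E\big\|n^{-1/2}X(te_{i^*}-w^\circ)-\nu_{i^*}\big\|_2\le t\sqrt\kappa+o(1)=0.1+o(1).$$

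Together with Lemma 4 for $-w^\circ$, this puts the same two laws within $0.05+o(1)$. Again $\beta$ is $s$-sparse with probability $1-o(1)$, but now $\beta_{i^*}=t/\sqrt n$. Since $t-L>t/2$, we obtain $q_{i^*}\ge2/3-0.05-o(1)$. ∎

### B.6 Proof of Theorems 1 and 2

We may assume $\delta\le1/2$. Take $c_0$ from Hypothesis 1 applied with $\delta/2$. Set $\gamma=\delta/\{4(K+6)\}$ and $\eta=\sqrt{\gamma/18}$, and take $a$ from (6).

Suppose a procedure excluded by either theorem exists. We halt it at its time bound on every input. Let $L=\eta\sqrt{\log p}$ for Theorem 1, and let $L$ be the given constant for Theorem 2. In both cases $1\le L\le\eta\sqrt{\log p}$ for large $N$. By Lemma 3 and (6), the procedure meets the premise of Lemma 5.

**The algorithm.** Given an orthogonal vectors instance, draw the systems of Lemma 1. For each system, draw the loadings of Lemma 2 and proceed as follows.

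1. For each binary position, draw $B=\lceil e^{t^2}\log^2N\rceil$ independent pairs $(X,y)$, with $X$ from (7) and $y\sim N(0,I_n)$ independent of $(Z,W)$. Run the procedure on each pair.
2. For every target $i$, let $\hat q_i$ be the average over these $B$ runs of
$$1\{\hat\beta_i>t/(2\sqrt n)\}\exp\big(\nu_i'y-\|\nu_i\|_2^2/2\big).$$
Record the digit $1\{\hat q_i>1/2\}$.
3. For every $i$, assemble its digits into a number $r$. If $1\le r\le N$ and $u_i'v_r=0$, answer yes.

If no system produces a yes, answer no.

**Correctness.** A yes is always correct. Suppose that a system isolates an orthogonal pair $(i^*,r^*)$ and that its loadings satisfy Lemma 2(a) and (b).

Given $(Z,W)$, the exponential in step 2 is the density of $N(\nu_i,I)$ with respect to $N(0,I)$. Hence $E\hat q_i=q_i$. Each term in the average has second moment at most

$$E\exp(\|\nu_i\|_2^2)\le(1-t^2/n)^{-n/2}\le e^{t^2}.$$

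Chebyshev's inequality gives $P(|\hat q_{i^*}-q_{i^*}|>0.05)\le400/\log^2N$. There are $O(\log N)$ binary positions. By Lemma 5, all digits of $r^*$ are therefore recovered with probability $1-o(1)$.

An instance with an orthogonal pair is thus recognized with probability at least $1/40-o(1)$. One hundred independent repetitions raise this above $2/3$.

**Running time.** We have $e^{t^2}\le p^{9\eta^2}\le N^\gamma$, so the total number of runs is $N^{2\gamma}(\log N)^{O(1)}$. By (6), each run of the procedure takes time $O(N^{2-\delta+(K+2)\gamma})$. Generating its input and computing the weights takes time $O(ndp)=O(N^{1+3\gamma})$. The systems and loadings cost less. The total is

$$N^{2-\delta+(K+4)\gamma}(\log N)^{O(1)}=O(N^{2-\delta/2}),$$

which contradicts Hypothesis 1. ∎

**Finite precision.** Suppose the procedure is an ordinary program that reads each datum to $O(\log p)$ binary places. Every entry of $X$ and $y$ in step 1 is marginally standard normal. Simulating with $O(\log p)$ further places therefore reproduces all rounded inputs with probability $1-o(1)$. The averages in step 2 are needed only to within $0.01$. The whole reduction then runs in finite precision with polylogarithmic overhead.

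### B.7 Proof of Theorem 3

The proof combines the projections of Haugazeau (1968), constraint sampling as in Clarkson (1995), and the block search of Valiant (2015) and Karppa et al. (2018). Pensia (2024) combines sampling with such a search in a different problem.

Write $\bar x_l=x_l/\sqrt n$ and $\bar m_j=m_j/\sqrt n$. Put $\tau=0.9(1/2-a)$ and $\lambda=2\mu n^\tau$. Say that row $j$ *violates* $l$ if $|\bar m_j'\bar x_l-1\{j=l\}|>2\mu$.

**Updating a row.** Let $C_j$ be the feasible set of (4) in this scaling, and let $\mathcal H(m)=\{z:z'm\ge\|m\|_2^2\}$. Start from $\bar m_j=0$, so that $C_j\subset\mathcal H(\bar m_j)$.

When the current value $m$ violates $l$, intersect $\mathcal H(m)$ with the half-space of constraint $l$ in (4) that excludes $m$. Replace $m$ by the point $m^+$ of least norm in this intersection. This is a two-dimensional problem and takes $O(n)$ operations.

The intersection contains $C_j$ and is contained in $\mathcal H(m^+)$. Hence $C_j\subset\mathcal H(m^+)$ and $\|m^+\|_2^2\le\Omega_j$. Since $m^+\in\mathcal H(m)$ and $\|\bar x_l\|_2^2\le2$,

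$$\|m^+\|_2^2-\|m\|_2^2\ge\|m^+-m\|_2^2\ge\mu^2/2 .$$

Each row is therefore updated at most $2c_v/\mu^2=O(n)$ times.

**Finding violations.** We work in rounds. In each round, every active row is updated once if a violation is found, and is retired otherwise. There are thus $O(n)$ rounds.

First test every active row $j$ against column $j$ and against $\lceil4\sqrt p\log p\rceil$ freshly sampled columns. A row with more than $\sqrt p$ violations passes with probability at most $p^{-4}$. With probability $1-O(p^{-2})$, in every round all rows that pass have at most $\sqrt p$ violations. We work on this event, and halt if the time bound is exceeded.

Let $q$ be the largest even integer with $n^q\le p^{1/4}$. If $q=0$, check all pairs. This costs $O(np^2)=O(n^2p^{2-\tau/4})$, because $p^{1/4}<n^2$ and $\tau<1/2$.

If $q\ge2$, split the passing rows and the columns into groups of size at most $g=\lfloor n^{\tau q/2}\rfloor$. For all pairs of groups compute

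$$P_{\mathcal A\mathcal B}=\sum_{j\in\mathcal A,\,l\in\mathcal B}(\bar m_j'\bar x_l)^q=\Big(\sum_{j\in\mathcal A}\bar m_j^{\otimes q}\Big)'\Big(\sum_{l\in\mathcal B}\bar x_l^{\otimes q}\Big).$$

The sums in parentheses cost $O(p^{5/4})$ in total. We have $p^{\tau/4}/(4n)\le g^2\le p^{1/8}$, so $n^q\le(p/g)^{0.3}$. By Fact 4, all $P_{\mathcal A\mathcal B}$ are obtained in time $O(np^{2-\tau/4+\epsilon})$ for any fixed $\epsilon>0$.

Check every pair in the blocks with $P_{\mathcal A\mathcal B}>\lambda^q$. Since $g^2(2\mu)^q\le\lambda^q$, such a block contains a violation or a pair with $j=l$. There are at most $p(\sqrt p+1)$ of these blocks, and checking them costs $O(np^{13/8})$.

Since $q$ is even, every pair with $|\bar m_j'\bar x_l|>\lambda$ is checked. Once all rows are retired,

$$\|n^{-1}MX-I\|_{\max}\le\lambda,\qquad(1-2\mu)^2/2\le\|\bar m_j\|_2^2\le\Omega_j .$$

As $\tau/4>(1/2-a)/5$, the total time is within the stated bound.

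**Initial estimator.** We use a greedy rule guided by $M$, in the spirit of Schnass and Vandergheynst (2008). Write $n^{-1}MX=I+E_0$. For large $n$ we have $8s\lambda\le1$. With probability at least $1-2/p$,

$$\|n^{-1}M\varepsilon\|_\infty\le\nu:=2\sigma\sqrt{c_v\log p/n}.$$

Start from $S=\emptyset$. Let $\tilde\beta$ be the vector supported on $S$ for which $z=n^{-1}M(y-X\tilde\beta)$ vanishes on $S$. It exists by diagonal dominance. Add a maximizer of $|z_j|$ to $S$, and repeat until $s+1$ iterates have been produced. Let $\hat\beta^{\rm init}$ be the iterate with the smallest $\|z\|_\infty$. This takes $O(snp)$ operations.

At each iterate, $h=\beta-\tilde\beta$ has at most $2s$ nonzero entries. Hence

$$\|z-h\|_\infty\le\|h\|_\infty/4+\nu. \tag{10}$$

If $\|h\|_\infty>4\nu$, the maximizer $j$ has $|z_j|>\|h\|_\infty/2>|z_j-h_j|$. Then $j\notin S$ and $h_j\ne0$, so $j$ is a new index in the support of $\beta$. This cannot happen $s+1$ times. Some iterate therefore has $\|h\|_\infty\le4\nu$ and $\|z\|_\infty\le6\nu$.

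By (10), the selected iterate has $\|h\|_\infty\le10\nu$, and so $\|h\|_1\le20s\nu$. Thus

$$\|\Delta\|_\infty\le20\sqrt n\,\lambda s\nu=O\big(\sigma n^{\tau-1/2}s\log p\big)=o(\sigma).$$

Also $\|Xh\|_2/\sqrt n\le\sqrt2\|h\|_1=o(\sigma)$, so $\hat\sigma=\|y-X\hat\beta^{\rm init}\|_2/\sqrt n$ satisfies $\hat\sigma/\sigma\to1$ in probability.

Finally, if only $s\log p=o(\sqrt n)$ is assumed, check all pairs in every round. This takes $O(n^2p^2)$ operations and gives the same bounds with $\tau=0$. ∎
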